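\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{recalled}{Theorem}
\renewcommand{\therecalled}{\Alph{recalled}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Log-concavity of the $\mathit{AD}(1,n)$ model\\ and a Feller condition in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the laws generated by the affine diffusion $\mathit{AD}(1,n)$ on $\R_+\times\R^n$ are log-concave. Let $\delta=4a/\sigma_1^2$ be the Bessel dimension of its Cox-Ingersoll-Ross component. The stationary law is log-concave if and only if $\delta\geq n+2$, whatever the other parameters are. More generally, a nondegenerate $p$-dimensional linear functional of the stationary path is log-concave if and only if $\delta\geq p+1$. For $p=1$ this is Feller's condition. Sufficiency also holds from every starting point, in the subcritical, critical and supercritical cases. It comes from a rotational symmetry hidden in two independent copies of the process. We then extend the criterion to several volatility factors and apply it to the transition semigroup and to the exact law of the maximum likelihood estimator.
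\end{abstract}

\section{Introduction}

Affine diffusions, in the sense of Duffie, Filipovi\'c and Schachermayer \cite{DFS}, are tractable because their Fourier-Laplace transforms are given by Riccati equations. Their densities are seldom explicit. We consider the $\mathit{AD}(1,n)$ process $Z=(Y,X)\T$ of Ben Alaya, Dahbi and Fathallah \cite{BDF}. It takes values in $\mathcal{D}=[0,\infty)\times\R^n$ and solves
\begin{equation}\label{model}
\begin{cases}
\mathrm{d}Y_t=(a-bY_t)\dd t+\sigma_1\sqrt{Y_t}\dd B^1_t,\\
\mathrm{d}X_t=(m-\kappa Y_t-\theta X_t)\dd t+\sqrt{Y_t}\,\tilde\rho\dd B_t.
\end{cases}
\end{equation}
Here $B$ is a Brownian motion of dimension $d=n+1$, $a>0$, $b\in\R$, $m,\kappa\in\R^n$, and $\theta$ is a real $n\times n$ matrix. The matrix $\tilde\rho=[\rho_{J1}\ \rho_{JJ}]$ consists of the last $n$ rows of a lower triangular $d\times d$ matrix $\rho$ with positive diagonal, and $\sigma_1=\rho_{11}$. The component $Y$ is a Cox-Ingersoll-Ross (CIR) process of Bessel dimension
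$$\delta:=4a/\sigma_1^2 .$$

In the subcritical case, \cite[Theorem 3.1]{BDF} shows that $Z_t$ converges in law to a vector $Z_\infty$ and computes its transform. See \cite{BDLP,BP} for $n=1$ and \cite{JKR} for general affine processes. The smoothness and the tails of affine laws are studied in \cite{FMS} and \cite{JKX}. We ask about their shape: \emph{when is the law of $Z_\infty$ log-concave?} To our knowledge this question has not been considered. The variable $Y_\infty$ is gamma distributed, so it is log-concave exactly under Feller's condition $\delta\geq2$, and $X$ is Gaussian given the path of $Y$. One might therefore expect Feller's condition to be the answer. It turns out that each coordinate of $X$ costs exactly one more unit of $\delta$.

Earlier results on shape are mostly one-dimensional. The CIR transition law is a scaled noncentral $\chi^2$ law, which is log-concave if and only if $\delta\geq2$, see Karlin \cite{Karlin} and Yu \cite{Yu}. Del Ba\~no Rollin, Ferreiro-Castilla and Utzet \cite{BFU} write the law of the Heston log-price as an infinite convolution of laws of this type, from which its log-concavity for $\delta\geq2$ can be deduced. Such a factorization amounts to diagonalizing one quadratic form. It is not available for a vector, whose coordinates correspond to forms that do not commute.

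In several dimensions the natural comparison is with Wishart matrices. The Wishart density of order $N$ with $\delta$ degrees of freedom is log-concave when $\delta\geq N+1$. This covers a stationary CIR process sampled at $N$ dates, whose law is that of a Wishart diagonal (see Gordy \cite{Gordy}). It does not cover $Z_\infty$, which depends on the whole past of $Y$ and corresponds to $N=\infty$. The closest recent work is that of Wei \cite{Wei}. It shows that negative powers of hyperbolic polynomials, and thus of determinants of definite symmetric pencils, are Laplace transforms of log-concave kernels when the exponent is large enough. Our concern is the exact threshold. The theory of semigroups does not provide it either: under regularity assumptions, only Gaussian diffusions preserve log-concavity (Kolesnikov \cite{Kol}).

Section 2 fixes the notation and introduces the linear statistics $F=\int_{[0,T]}\mu(\mathrm{d}t)Z_t\in\R^p$. In Section 3 we prove that all of them are log-concave, from any starting point and for any drift, as soon as
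\begin{equation}\label{feller}
\delta\geq p+1,\qquad\text{that is,}\qquad a\geq\frac{p+1}{4}\,\sigma_1^2 ,
\end{equation}
see Theorem \ref{sufficient}. The proof embeds two independent copies of $Z$ in a rotation invariant affine process whose volatility lives in a Lorentz cone. It then uses Archimedes' theorem on projections of a sphere. The embedding was suggested by the skew product of Warren and Yor \cite{WY}, in which the ratio of a squared Bessel process to its sum with an independent one is a time-changed Jacobi process. Affine diffusions on Lorentz cones are themselves known, see \cite{SV,CKMT}.

In Section 4 we show that when \eqref{feller} fails, \emph{no} nondegenerate $p$-dimensional linear statistic of the stationary process is log-concave, see Theorem \ref{sharp}. In particular,
$$Z_\infty\text{ is log-concave}\iff\delta\geq n+2,\qquad X_\infty\text{ is log-concave}\iff\delta\geq n+1 .$$
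Section 5 treats affine diffusions with several interacting CIR factors. Section 6 gives a weighted log-concavity property of the semigroup and the unimodality of maximum likelihood estimators at any finite horizon. The classical results that we use are stated in the appendix.

\section{Preliminary}

We write $\R_+=[0,\infty)$, $\R_{++}=(0,\infty)$, and $\mathcal{M}_{p,q}$ for the real $p\times q$ matrices. The Euclidean norm is $|\cdot|$ and $\mathbb{S}^{q-1}$ is the unit sphere of $\R^q$. We denote by $\varphi_\varepsilon$ the density of $\mathcal{N}(0,\varepsilon\mathbf{I}_p)$, and by $\Gamma(\alpha)$ the law on $\R_{++}$ with density proportional to $y^{\alpha-1}e^{-y}$. A probability measure $\nu$ on $\R^p$ is log-concave if
$$\nu(\lambda A+(1-\lambda)A')\geq\nu(A)^\lambda\nu(A')^{1-\lambda}$$
for all compact sets $A,A'$ and all $\lambda\in(0,1)$. A random vector is log-concave if its law is.

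In matrix form, the model reads
\begin{equation}\label{matrix}
\mathrm{d}Z_t=(c-KZ_t)\dd t+\sqrt{Y_t}\,\rho\dd B_t,\qquad
c=\begin{bmatrix}a\\ m\end{bmatrix},\quad
K=\begin{bmatrix}b&0\\ \kappa&\theta\end{bmatrix}.
\end{equation}
We allow $n=0$, which gives the CIR process. The equation has a pathwise unique strong solution. Its law from $z\in\mathcal{D}$ is denoted by $\PP_z$, and it is weakly continuous in $z$ by Theorem \ref{appC}.

We call the model subcritical if $b>0$ and all eigenvalues of $\theta$ have positive real parts. In that case $Z_t$ converges in law, from every starting point, to the unique stationary law $\pi$, see \cite[Theorem 3.1]{BDF} and \cite{JKR}. We write $Z_\infty$ for a vector with law $\pi$ and $\PP_\pi$ for the law of the stationary process.

\begin{definition}
A $p$-dimensional linear statistic is a map
$$F(Z)=\int_{[0,T]}\mu(\mathrm{d}t)\,Z_t ,$$
defined on continuous $\R^d$-valued paths, where $T\in\R_{++}$ and $\mu$ is a $p\times d$ matrix of finite signed measures. It is nondegenerate under a law $\PP$ if there is no $v\neq0$ for which $v\T F$ is $\PP$-almost surely constant.
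\end{definition}

\begin{remark}\label{nondeg}
By variation of constants in \eqref{matrix},
$$F=\E(F\mid Z_0)+\int_0^T\sqrt{Y_s}\,\Phi(s)\rho\dd B_s,\qquad \Phi(s)=\int_{[s,T]}\mu(\mathrm{d}t)\,e^{-(t-s)K}.$$
The matrix $\rho$ is invertible and $\E(Y_s)>0$ for $s>0$. So $F$ is nondegenerate under every $\PP_z$, and under $\PP_\pi$, whenever the rows of $\Phi$ are linearly independent in $L^2([0,T],\R^d)$. This holds for $LZ_T$ with $L\in\mathcal{M}_{p,d}$ of rank $p$, and for $(Y_{t_1},\ldots,Y_{t_p})\T$ with $0<t_1<\cdots<t_p$.
\end{remark}

\section{Log-concavity}

The next theorem puts no restriction on $b$, $m$, $\kappa$, $\theta$ or the correlations, and $\delta$ need not be an integer.

\begin{theorem}\label{sufficient}
Let $F$ be a $p$-dimensional linear statistic of the model \eqref{model}, and suppose that $\delta\geq p+1$.
\begin{enumerate}[label=\arabic*)]
\item $F$ is log-concave under $\PP_z$ for every $z\in\mathcal{D}$.
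\item $F$ is log-concave when $X_0$ is deterministic and $Y_0$ has law $\Gamma(\frac{p+1}{2})$.
\item In the subcritical case, $F$ is log-concave under $\PP_\pi$.
\end{enumerate}
\end{theorem}

The proof rests on the following lemma, which is established afterwards. It provides a single process that contains a whole sphere of pairs of independent copies of $Z$. All the pairs have the same sum, and their differences depend linearly on the point of the sphere.

\begin{lemma}\label{lift}
Let $q\geq2$ be an integer with $\delta\geq q-1$. Let $Z$ solve \eqref{model} with $X_0=x_0\in\R^n$, where $Y_0$ is either a constant $y_0\in\R_{++}$ or has law $\Gamma(\frac{q-1}{2})$. Then there is a continuous $\mathcal{M}_{d,1+q}$-valued process $\mathbf{Z}$, with columns $\mathbf{Z}^0,\ldots,\mathbf{Z}^q$, such that for every $\omega\in\mathbb{S}^{q-1}$ the two processes
$$Z^{\pm}=\frac12\Big(\mathbf{Z}^0\pm\sum_{j=1}^q\omega_j\mathbf{Z}^j\Big)$$
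are independent and have the law of $Z$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{sufficient}]
\textbf{Step 1: two copies.} Put $q=p+2$, so that $\delta\geq q-1$, and let the initial law be as in Lemma \ref{lift}. Set
$$\bar F=\tfrac12F(\mathbf{Z}^0)\in\R^p,\qquad \Lambda=\tfrac12\big[F(\mathbf{Z}^1)\ \cdots\ F(\mathbf{Z}^q)\big]\in\mathcal{M}_{p,q}.$$
For each $\omega\in\mathbb{S}^{q-1}$, the vectors $\bar F+\Lambda\omega$ and $\bar F-\Lambda\omega$ are independent copies of $F$. Fix $\varepsilon>0$ and let $f_\varepsilon(x)=\E\varphi_\varepsilon(x-F)$, a positive continuous density. By the parallelogram identity, for $x,u\in\R^p$,
$$f_\varepsilon(x+u)f_\varepsilon(x-u)=(2\pi\varepsilon)^{-p}\,\E\Big(e^{-|x-\bar F|^2/\varepsilon}\,e^{-|u-\Lambda\omega|^2/\varepsilon}\Big).$$
The left side does not depend on $\omega$. Averaging with respect to the uniform probability $\mathrm{d}\omega$ on the sphere gives
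\begin{equation}\label{average}
f_\varepsilon(x+u)f_\varepsilon(x-u)=(2\pi\varepsilon)^{-p}\,\E\Big(e^{-|x-\bar F|^2/\varepsilon}\,\Psi_\Lambda(u)\Big),\qquad
\Psi_\Lambda(u)=\int_{\mathbb{S}^{p+1}}e^{-|u-\Lambda\omega|^2/\varepsilon}\dd\omega .
\end{equation}

\textbf{Step 2: projection of the sphere.} The kernel of any $\Lambda\in\mathcal{M}_{p,p+2}$ has dimension at least two. Hence there are an orthogonal matrix $O$ and $\Lambda'\in\mathcal{M}_{p,p}$ with $\Lambda O=[\Lambda'\ 0\ 0]$. By Archimedes' theorem, the first $p$ coordinates of a uniform point of $\mathbb{S}^{p+1}$ are uniform on the unit ball $\mathbb{B}$ of $\R^p$. Therefore
$$\Psi_\Lambda(u)=\frac1{\mathrm{vol}(\mathbb{B})}\int_{\mathbb{B}}e^{-|u-\Lambda'w|^2/\varepsilon}\dd w .$$
This function is even, and it is log-concave by Theorem \ref{appA}(iii). So $\Psi_\Lambda(u)\leq\Psi_\Lambda(0)$, and \eqref{average} yields
$$f_\varepsilon(x+u)f_\varepsilon(x-u)\leq f_\varepsilon(x)^2 .$$
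Thus $\log f_\varepsilon$ is continuous and midpoint concave, hence concave. Letting $\varepsilon\to0$ and using Theorem \ref{appA}(i), we conclude that $F$ is log-concave. This proves 2), and 1) for $z\in\R_{++}\times\R^n$.

\textbf{Step 3: limits.} Assertion 1) extends to the boundary of $\mathcal{D}$ by the weak continuity of $z\mapsto\PP_z$. In the subcritical case, this continuity and the Markov property show that the law of $Z_{t+\cdot}$ under $\PP_z$ tends to $\PP_\pi$ as $t\to\infty$. Each $F(Z_{t+\cdot})$ is a $p$-dimensional linear statistic, so 3) follows from 1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lift}]
\textbf{Step 1: a process $(S,\zeta)$ in the cone $\{S\geq|\zeta|\}$ of $\R\times\R^q$.} For $(\zeta,\Theta)\in\R^q\times\R$, put $S=(|\zeta|^2+\Theta^+)^{1/2}$, where $\Theta^+=\max(\Theta,0)$. Consider the system
\begin{equation}\label{cone}
\begin{cases}
\mathrm{d}\zeta_t=-b\zeta_t\dd t+\sigma_1\sqrt{S_t}\dd W_t,\\
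\mathrm{d}\Theta_t=\big(\sigma_1^2(\delta+1-q)S_t-2b\Theta_t^+\big)\dd t+2\sigma_1\sqrt{S_t\Theta_t^+}\dd W^0_t,
\end{cases}
\end{equation}
where $(W^0,W)$ is a Brownian motion in $\R\times\R^q$. If $Y_0=y_0$, take $\zeta_0=0$ and $\Theta_0=4y_0^2$. In the gamma case, take $\Theta_0=0$ and $\zeta_0=S_0\eta$, where $S_0$ has law $\Gamma(q-1)$ and $\eta$ is independent and uniform on $\mathbb{S}^{q-1}$.

The coefficients are continuous and have linear growth in $(\zeta,\Theta)$, so a global weak solution exists by Theorem \ref{appC}. On $\{\Theta<0\}$ the diffusion coefficient of $\Theta$ vanishes, and its drift is nonnegative because $\delta\geq q-1$. Hence $\Theta$ is nondecreasing on any interval where it is negative, which forces $\Theta\geq0$ at all times.

Thus $S^2=|\zeta|^2+\Theta$, and It\^o's formula gives
$$\mathrm{d}(S_t^2)=\big(\sigma_1^2(\delta+1)S_t-2bS_t^2\big)\dd t+2\sigma_1\sqrt{S_t}\,\big(\zeta_t\T\dd W_t+\sqrt{\Theta_t}\dd W_t^0\big).$$
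The bracket of $S^2$ has density $4\sigma_1^2S^3$. Since $\sigma_1^2\delta/2=2a$, a second application of It\^o's formula shows that, until the first zero of $S$,
\begin{equation}\label{Seq}
\mathrm{d}S_t=(2a-bS_t)\dd t+\sigma_1\dd M^0_t,\qquad
\mathrm{d}M^0_t:=S_t^{-1/2}\big(\zeta_t\T\dd W_t+\sqrt{\Theta_t}\dd W_t^0\big).
\end{equation}
As $\mathrm{d}\langle M^0\rangle_t=S_t\dd t$, this is a CIR equation of Bessel dimension $2\delta\geq2$. So $S$ never vanishes, and \eqref{Seq} holds on $\R_+$.

Put $\mathrm{d}M^j_t=\sqrt{S_t}\dd W^j_t$ for $1\leq j\leq q$. The local martingale $M=(M^0,\ldots,M^q)\T$ satisfies
$$\mathrm{d}\langle M\rangle_t=A_t\dd t,\qquad A_t=\begin{bmatrix}S_t&\zeta_t\T\\ \zeta_t&S_t\mathbf{I}_q\end{bmatrix}.$$
The eigenvalues of $A_t$ are $S_t$ and $S_t\pm|\zeta_t|$, so $A_t$ is positive semi-definite.

\textbf{Step 2: the matrix process.} Enlarge the probability space by $n$ independent Brownian motions $\beta^1,\ldots,\beta^n$ in $\R^{1+q}$. Let $\mathbf{M}$ be the $\mathcal{M}_{d,1+q}$-valued local martingale whose first row is $M\T$ and whose other rows are $(\int_0^\cdot A_s^{1/2}\dd\beta^i_s)\T$. The rows are mutually orthogonal and have the same bracket. Hence, for $u,v\in\R^{1+q}$,
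\begin{equation}\label{bracket}
\mathrm{d}\langle\mathbf{M}u,\mathbf{M}v\rangle_t=(u\T A_tv)\,\mathbf{I}_d\dd t .
\end{equation}
With $e_0=(1,0,\ldots,0)\T\in\R^{1+q}$, define $\mathbf{Z}$ by the linear equation
\begin{equation}\label{big}
\mathrm{d}\mathbf{Z}_t=(2c\,e_0\T-K\mathbf{Z}_t)\dd t+\rho\dd\mathbf{M}_t,\qquad
\mathbf{Z}_0=\begin{bmatrix}S_0&\zeta_0\T\\ 2x_0&0\end{bmatrix}.
\end{equation}
The first rows of $K$ and $\rho$ are $(b,0,\ldots,0)$ and $(\sigma_1,0,\ldots,0)$. By \eqref{cone} and \eqref{Seq}, the first row of $\mathbf{Z}$ is therefore $(S,\zeta\T)$.

\textbf{Step 3: identification of the copies.} Fix $\omega\in\mathbb{S}^{q-1}$ and let $u_\pm=\frac12(1,\pm\omega\T)\T$, so that $Z^\pm=\mathbf{Z}u_\pm$. The first coordinate of $Z^\pm$ is $Y^\pm=\frac12(S\pm\omega\T\zeta)\geq0$. Since $|\omega|=1$,
$$u_\pm\T A_tu_\pm=Y_t^\pm,\qquad u_+\T A_tu_-=0 .$$
By \eqref{bracket}, an extension of the space carries a $2d$-dimensional Brownian motion $(B^+,B^-)$, independent of the initial values, such that $\mathrm{d}\mathbf{M}_tu_\pm=(Y_t^\pm)^{1/2}\dd B^\pm_t$. Multiplying \eqref{big} by $u_\pm$ gives
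$$\mathrm{d}Z^\pm_t=(c-KZ_t^\pm)\dd t+\sqrt{Y_t^\pm}\,\rho\dd B_t^\pm,\qquad X_0^\pm=x_0 .$$
In the deterministic case $Y_0^\pm=y_0$. In the gamma case $\frac12(1+\omega\T\eta)$ has the beta law with both parameters $\frac{q-1}2$, so the variables $Y_0^\pm=\frac12S_0(1\pm\omega\T\eta)$ are independent with law $\Gamma(\frac{q-1}2)$. By pathwise uniqueness, $Z^+$ and $Z^-$ are the strong solutions of \eqref{matrix} built from the independent pairs $(Z_0^+,B^+)$ and $(Z_0^-,B^-)$.
\end{proof}

\section{Sharpness of the threshold}

For the stationary process, condition \eqref{feller} is necessary for each nondegenerate statistic taken separately.

\begin{theorem}\label{sharp}
Let $\PP$ be either $\PP_\pi$, in the subcritical case, or $\PP_{(0,x_0)}$ with $x_0\in\R^n$, for arbitrary parameters. Let $F$ be a $p$-dimensional linear statistic that is nondegenerate under $\PP$. Then $F$ is log-concave under $\PP$ if and only if $\delta\geq p+1$.
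\end{theorem}

We compare two rates of explosion of the Laplace transform. The first lemma bounds the rate from above in our model. The second bounds it from below for log-concave laws. Its exponent is the one that governs the volume of a polar body when the pole approaches the boundary, see Meyer and Werner \cite{MW}.

\begin{lemma}\label{upper}
Let $\PP$ be as in Theorem \ref{sharp} and let $G$ be a one-dimensional linear statistic.
\begin{enumerate}[label=(\roman*)]
\item If $\E(e^{sG})<\infty$ for all $s\in\R$, then $G$ is almost surely constant.
\item If $\E(e^{sG})<\infty$ for all $s\in[0,1)$, then $\E(e^{sG})\leq C(1-s)^{-\delta/2}$ on $[0,1)$ for some $C\in\R_{++}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lower}
Let $F$ be a random vector in $\R^p$ with a log-concave density. Suppose that $\Omega=\{v:\E(e^{v\T F})<\infty\}$ contains no line through the origin. Then there are $v_*\in\R^p$ and $c_*\in\R_{++}$ such that
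$$c_*(1-s)^{-(p+1)/2}\leq\E\big(e^{sv_*\T F}\big)<\infty,\qquad s\in[0,1).$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{sharp}]
Sufficiency is Theorem \ref{sufficient}. Conversely, let $F$ be log-concave. As it is nondegenerate, it has a log-concave density by Theorem \ref{appA}(ii), and $\Omega$ contains no line through the origin by Lemma \ref{upper}(i). Take $v_*$ from Lemma \ref{lower} and apply Lemma \ref{upper}(ii) to $G=v_*\T F$. We get $c_*(1-s)^{-(p+1)/2}\leq C(1-s)^{-\delta/2}$ on $[0,1)$, so $\delta\geq p+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{upper}]
\textbf{Step 1: reduction to $Y$.} As in \cite[Lemma 3.1]{BDF}, the process $\tilde X=X-\sigma_1^{-1}Y\rho_{J1}$ satisfies
\begin{equation}\label{shear}
\mathrm{d}\tilde X_t=(\tilde m-\tilde\kappa Y_t-\theta\tilde X_t)\dd t+\sqrt{Y_t}\,\rho_{JJ}\dd B^J_t .
\end{equation}
Here $B^J=(B^2,\ldots,B^d)\T$ is independent of $Y$, $\tilde m=m-a\sigma_1^{-1}\rho_{J1}$ and $\tilde\kappa=\kappa+\sigma_1^{-1}(\theta-b\mathbf{I}_n)\rho_{J1}$.

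Under $\PP_{(0,x_0)}$, let $I=[0,T]$ and solve \eqref{shear} by variation of constants. Under $\PP_\pi$, let $I=(-\infty,T]$. Take a stationary CIR process $Y$ on $I$ and an independent two-sided Brownian motion $B^J$, and realize the stationary solution as
$$\tilde X_t=\int_{-\infty}^te^{-(t-r)\theta}\big((\tilde m-\tilde\kappa Y_r)\dd r+\sqrt{Y_r}\,\rho_{JJ}\dd B_r^J\big).$$
In both cases Fubini's theorem gives
$$G=g_0+\int_IY_t\,\mu_1(\mathrm{d}t)+\int_I\sqrt{Y_t}\,h(t)\T\dd B^J_t ,$$
with a constant $g_0$, a finite signed measure $\mu_1$ and a deterministic $h\in L^2(I,\R^n)$. In the stationary case, the last two properties follow from the exponential decay of $e^{-t\theta}$. Put $\mu_2(\mathrm{d}t)=\frac12|h(t)|^2\dd t$ and $\nu_s=s\mu_1+s^2\mu_2$. Conditioning on $Y$, we obtain
$$\E(e^{sG})=e^{sg_0}\mathcal{L}_s(\delta),\qquad \mathcal{L}_s(\alpha):=\E\exp\int_IY^{(\alpha)}_t\,\nu_s(\mathrm{d}t)\in(0,\infty].$$
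Here $Y^{(\alpha)}$ is the CIR process with parameters $b$, $\sigma_1$ and Bessel dimension $\alpha$. It is started from $0$ or stationary, according to the case.

\textbf{Step 2: reduction to $\alpha=1$.} The sum of independent versions of $Y^{(\alpha)}$ and $Y^{(\alpha')}$ has the law of $Y^{(\alpha+\alpha')}$, see \cite{SW}. Also $\E\int_IY^{(\alpha)}\dd\nu_s=\alpha C_s$ for a finite constant $C_s$. So $\alpha\mapsto\log\mathcal{L}_s(\alpha)-\alpha C_s$ is additive on $\R_{++}$, and it takes values in $[0,\infty]$ by Jensen's inequality. It is therefore nondecreasing, hence linear or identically infinite. Thus
\begin{equation}\label{power}
\E(e^{sG})=e^{sg_0}\mathcal{L}_s(1)^\delta .
\end{equation}
The process $Y^{(1)}$ is the square of the Ornstein-Uhlenbeck process $\xi_t=\int_Ik_t(r)\dd\beta_r$, where $\beta$ is a Brownian motion and $k_t(r)=\frac{\sigma_1}2e^{-b(t-r)/2}\mathbf{1}_{\{r\leq t\}}$. The norms of the $k_t$ in $L^2(I)$ are bounded, so
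$$\mathcal{K}_sf=2\int_I\langle k_t,f\rangle\,k_t\,\nu_s(\mathrm{d}t)$$
defines a self-adjoint trace class operator on $L^2(I)$. If $\lambda_j(s)$ are its eigenvalues, then $\int_I\xi^2\dd\nu_s=\frac12\sum_j\lambda_j(s)N_j^2$ with independent standard normal variables $N_j$. Hence $\mathcal{L}_s(1)$ is finite if and only if all $\lambda_j(s)<1$, and it then equals $\prod_j(1-\lambda_j(s))^{-1/2}$.

\textbf{Step 3: proof of (i).} For $f\in L^2(I)$, the function $s\mapsto\langle\mathcal{K}_sf,f\rangle$ has the form $\gamma_1s+\gamma_2s^2$ with $\gamma_2\geq0$. Under the assumption of (i), it is at most $\|f\|^2$ on $\R$, so it vanishes. Hence $\mathcal{K}_s=0$ and $\E(e^{sG})=e^{sg_0}$ for all $s$, that is, $G=g_0$.

\textbf{Step 4: proof of (ii).} Letting $s\uparrow1$ in $\langle\mathcal{K}_sf,f\rangle\leq\|f\|^2$ shows that all $\lambda_j(1)\leq1$. We claim that at most one of them equals $1$. Let $\mathcal{K}_1f=f$ and $\phi(t)=\langle k_t,f\rangle$. Then $\phi$ is locally absolutely continuous and, for almost every $r\in I$,
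$$\phi'(r)+\frac b2\phi(r)=\frac{\sigma_1}2f(r)=\frac{\sigma_1^2}2\int_{[r,T]}e^{-b(t-r)/2}\phi(t)\,\nu_1(\mathrm{d}t).$$
On each compact interval $[r_0,T]\subset I$, this gives $|\phi'(r)|\leq C\sup_{[r,T]}|\phi|$. If $\phi(T)=0$, Gronwall's lemma yields $\phi=0$, and then $f=0$. So the linear form $f\mapsto\phi(T)$ is injective on the eigenspace, which proves the claim.

For $s\in[0,1)$ we have $\nu_s\leq s\nu_1$, because $\mu_2\geq0$. Consequently
$$\mathcal{L}_s(1)\leq\E\exp\Big(s\int_I\xi^2\dd\nu_1\Big)=\prod_j\big(1-s\lambda_j(1)\big)^{-1/2}\leq C(1-s)^{-1/2},$$
since the eigenvalues other than $1$ are absolutely summable and bounded away from $1$. We conclude with \eqref{power}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Write the density as $e^{-U}$ with $U$ convex and lower semicontinuous. The statement is invariant under translations of $F$, so we assume $U(0)<\infty$. Let $V$ be the recession function of $U$. By Theorem \ref{appB}, $U\leq U(0)+V$ and $V(x)>0$ for $x\neq0$. Put
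$$\mathcal{C}=\{v\in\R^p:\ v\T x\leq V(x)\text{ for all }x\in\R^p\}.$$
If $v\in\mathcal{C}$ and $s\in[0,1)$, the recession function of $x\mapsto U(x)-sv\T x$ is at least $(1-s)V$. So $sv\in\Omega$, again by Theorem \ref{appB}.

The convex cone $\{V<\infty\}$ has nonempty interior. Otherwise it would lie in a hyperplane $v^\perp$, and then $\R v\subset\mathcal{C}$, whence $\R v\subset\Omega$. By Alexandrov's theorem and homogeneity, there are a unit vector $e$ in this interior and constants $C$ and $r_0\geq1$ such that $v_*=\nabla V(e)$ exists and
$$V(e+w)\leq V(e)+v_*\T w+C|w|^2\qquad\text{for }|w|^2\leq1/r_0 .$$
Homogeneity gives $v_*\T e=V(e)>0$, and convexity then gives $v_*\in\mathcal{C}$. This proves the finiteness.

Now let $x=re+w$ with $r\geq r_0$, $w\perp e$ and $|w|^2\leq r$. Then $V(x)=rV(e+w/r)\leq v_*\T x+C$ and $v_*\T x\leq2|v_*|r$. Hence
$$sv_*\T x-U(x)\geq-U(0)-C-2(1-s)|v_*|r .$$
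Integrating over these $x$, we find positive constants $c'$ and $c_*$ such that, for $s\in[0,1)$,
\[
\E\big(e^{sv_*\T F}\big)\geq c'\int_{r_0}^\infty r^{(p-1)/2}e^{-2(1-s)|v_*|r}\dd r\geq c_*(1-s)^{-(p+1)/2}.\qedhere
\]
\end{proof}

We can now answer the question of the introduction.

\begin{corollary}\label{answer}
Let $L\in\mathcal{M}_{p,d}$ have rank $p$, and let $T\in\R_{++}$.
\begin{enumerate}[label=\arabic*)]
\item In the subcritical case, $LZ_\infty$ is log-concave if and only if $\delta\geq p+1$. In particular, $Z_\infty$ has a log-concave density if and only if $a\geq\frac{n+2}4\sigma_1^2$.
\item For arbitrary parameters, if $\delta\geq p+1$, then $LZ_T$ has a log-concave density under every $\PP_z$. If $\delta<p+1$, then $LZ_T$ is not log-concave under $\PP_{(y,x)}$ for any $x\in\R^n$ and all sufficiently small $y\geq0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorems \ref{sufficient} and \ref{sharp} to $F=LZ_T$, which is nondegenerate by Remark \ref{nondeg}. For the last assertion, the set of $z$ for which $F$ is log-concave under $\PP_z$ is closed, and it does not contain $(0,x)$.
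\end{proof}

Thus, if $p+1\leq\delta<p+2$ with $1\leq p\leq n$, every $p$-dimensional marginal of $\pi$ is log-concave and no $(p+1)$-dimensional marginal is.

\begin{remark}
A group of Heisenberg type \cite{Kaplan} is given by $n\geq1$ anticommuting, skew-symmetric, orthogonal matrices $J_1,\ldots,J_n\in\mathcal{M}_{k,k}$. Let $\beta$ be a Brownian motion in $\R^k$ started from $0$. The vectors $\beta,J_1\beta,\ldots,J_n\beta$ are orthogonal and have equal length. So $Y=|\beta|^2$ and the stochastic areas $X^j=\int_0^\cdot(J_j\beta)\T\dd\beta$ form an $\mathit{AD}(1,n)$ process with $\delta=k\geq n+1$. By Hurwitz's theorem, $k=n+1$ occurs only for $(k,n)=(2,1),(4,3),(8,7)$. Hence $(Y_T,X_T)$ is log-concave on every group of Heisenberg type except these three.
\end{remark}

\section{Several volatility factors}

In this section $d=\ell+n$, and $Z=(Y^1,\ldots,Y^\ell,X)\T\in\R_+^\ell\times\R^n$ solves
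\begin{equation}\label{general}
\mathrm{d}Z_t=(c-KZ_t)\dd t+\rho^{(0)}\dd B^{(0)}_t+\sum_{i=1}^\ell\sqrt{Y^i_t}\,\rho^{(i)}\dd B_t^{(i)},
\end{equation}
where the $B^{(i)}$ are independent Brownian motions in $\R^d$ and $K,\rho^{(i)}\in\mathcal{M}_{d,d}$. For $1\leq i\leq\ell$ we assume that:
\begin{itemize}
\item $c_i=a_i>0$, $K_{ij}\leq0$ for $j\leq\ell$ with $j\neq i$, and $K_{ij}=0$ for $j>\ell$;
\item the $i$-th row of $\rho^{(i)}$ is $(\sigma_i,0,\ldots,0)$ with $\sigma_i>0$, and the $i$-th row of every other $\rho^{(j)}$ is zero.
\end{itemize}
Apart from the strict positivity of $a_i$ and $\sigma_i$, these are the admissibility conditions of \cite[Theorem 3.2]{FM}, written for suitable square roots of the diffusion matrices. They describe all affine diffusions on this state space. Pathwise uniqueness holds by the Yamada-Watanabe criterion. We put $\delta_i=4a_i/\sigma_i^2$.

\begin{theorem}\label{multi}
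All $p$-dimensional linear statistics of the model \eqref{general} are log-concave, from all starting points, if and only if $\min_i\delta_i\geq p+1$. If this condition holds and all eigenvalues of $K$ have positive real parts, they are also log-concave for the stationary process.
\end{theorem}

For $p=1$, the theorem says that the Feller conditions $2a_i\geq\sigma_i^2$ are equivalent to the log-concavity of all scalar linear functionals of the path, from all starting points.

\begin{proof}
\textbf{Step 1: sufficiency.} Let $q=p+2$ and $z=(y,x)\in\R_{++}^\ell\times\R^n$. It is enough to construct a process $\mathbf{Z}$ as in Lemma \ref{lift}. The proof of Theorem \ref{sufficient} then applies unchanged, with \cite{JKR} providing the convergence to the stationary law.

With $S^i=(|\zeta^i|^2+(\Theta^i)^+)^{1/2}$, $\zeta_0^i=0\in\R^q$ and $\Theta_0^i=4y_i^2$, replace \eqref{cone} by
\begin{align*}
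\mathrm{d}\zeta^i&=-\sum_{j\leq\ell}K_{ij}\zeta^j\dd t+\sigma_i\sqrt{S^i}\dd W^{(i)},\\
\mathrm{d}\Theta^i&=\Big(\sigma_i^2(\delta_i+1-q)S^i-2\sum_{j\leq\ell}K_{ij}\big(S^iS^j-(\zeta^i)\T\zeta^j\big)\Big)\dd t+2\sigma_i\sqrt{S^i(\Theta^i)^+}\dd W^{(i),0},
\end{align*}
driven by independent Brownian motions. A weak solution exists up to explosion. On $\{\Theta^i<0\}$ the drift of $\Theta^i$ is nonnegative. Indeed $\delta_i\geq q-1$, the term $j=i$ vanishes, and for $j\neq i$ we have $K_{ij}\leq0$ and $S^iS^j\geq(\zeta^i)\T\zeta^j$. So $\Theta^i\geq0$, as before.

The computation leading to \eqref{Seq} now gives, until explosion or the first zero of some $S^j$,
$$\mathrm{d}S^i=\Big(2a_i-\sum_{j\leq\ell}K_{ij}S^j\Big)\dd t+\sigma_i\sqrt{S^i}\dd\hat W^i ,$$
with independent Brownian motions $\hat W^i$. This system has linear growth and does not explode. By the comparison theorem, $S^i$ dominates a CIR process of Bessel dimension $2\delta_i\geq2$ started from $2y_i$, so it does not vanish. Since $|\zeta^i|^2+\Theta^i=(S^i)^2$, the solution is global.

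For $1\leq i\leq\ell$, build $\mathbf{M}^{(i)}$ from $(\zeta^i,\Theta^i)$ as in Lemma \ref{lift}, with independent auxiliary Brownian motions. Let $\mathbf{M}^{(0)}$ be $\sqrt2$ times an independent Brownian motion in $\mathcal{M}_{d,1+q}$. Define
$$\mathrm{d}\mathbf{Z}_t=(2c\,e_0\T-K\mathbf{Z}_t)\dd t+\sum_{i=0}^\ell\rho^{(i)}\dd\mathbf{M}_t^{(i)},\qquad\mathbf{Z}_0=2z\,e_0\T .$$
The first $\ell$ rows of $\mathbf{Z}$ are the $(S^i,(\zeta^i)\T)$, because they solve the same linear system. The local martingales $\mathbf{M}^{(i)}u_\pm$ are pairwise orthogonal. Their brackets have densities $\mathbf{I}_d$ for $i=0$ and $(\mathbf{Z}u_\pm)_i\,\mathbf{I}_d$ for $i\geq1$. As in Step 3 of the proof of Lemma \ref{lift}, $\mathbf{Z}u_+$ and $\mathbf{Z}u_-$ are independent solutions of \eqref{general} started from $z$.

\textbf{Step 2: necessity.} Start from $z=0$. The process $\varepsilon^{-1}(Y^1_{\varepsilon t},\ldots,Y^\ell_{\varepsilon t})$ solves the first $\ell$ equations of \eqref{general} with $\varepsilon K$ in place of $K$. By Theorem \ref{appC}, as $\varepsilon\to0$, its $i$-th coordinate converges in law to a CIR process $R$ with $R_0=0$, $b=0$ and Bessel dimension $\delta_i$. The vectors $\varepsilon^{-1}(Y^i_\varepsilon,\ldots,Y^i_{p\varepsilon})$ are log-concave by assumption, and hence so is their limit $(R_1,\ldots,R_p)$. Remark \ref{nondeg} and Theorem \ref{sharp} give $\delta_i\geq p+1$.
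\end{proof}

\section{Transition semigroup and maximum likelihood estimation}

We return to the model \eqref{model}.

\subsection{Dependence on the initial value}

In view of \cite{Kol}, one cannot expect the semigroup to preserve log-concavity. It does so up to an explicit weight.

\begin{proposition}\label{weight}
Let $F$ be a $p$-dimensional linear statistic, and let $g:\R^p\to\R_+$ be bounded, continuous and log-concave. If $\delta\geq p+2$, then
$$(y,x)\mapsto y^{p/2}\,\E_{(y,x)}\big(g(F)\big)$$
is log-concave on $\R_{++}\times\R^n$.
\end{proposition}

\begin{proof}
Replacing $X_0=0$ by $X_0=x$ adds $e^{-t\theta}x$ to $X_t$. It therefore adds $Hx$ to $F$, for a fixed $H\in\mathcal{M}_{p,n}$. Take $X_0=0$ and $Y_0$ with law $\Gamma(\frac p2+1)$. By assertion 2) of Theorem \ref{sufficient}, in dimension $p+1$, the vector $(Y_0,F)$ is log-concave. It stays so when an independent $\mathcal{N}(0,\varepsilon\mathbf{I}_p)$ vector is added to $F$. The resulting density is proportional to
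$$f(y,u)=y^{p/2}e^{-y}\,\E_{(y,0)}\big(\varphi_\varepsilon(u-F)\big).$$
This function is positive and continuous on $\R_{++}\times\R^p$, so it is log-concave by Theorem \ref{appA}(ii). By Theorem \ref{appA}(iii), $e^y\int f(y,u)g(u+Hx)\dd u$ is log-concave in $(y,x)$. It remains to let $\varepsilon\to0$.
\end{proof}

For instance, in the Heston model with $\delta\geq3$, the price of a European put multiplied by the spot volatility is jointly log-concave in the spot variance and the log-price.

\begin{remark}
For $F=X_T$, the exponent $n/2$ cannot be lowered. Suppose that $y^\gamma\,\E_{(y,0)}(e^{-|X_T|^2/(2\varepsilon T)})$ is log-concave in $y$ for all $T,\varepsilon>0$. As $T\to0$, $X_T/\sqrt T$ tends in law to $\mathcal{N}(0,y\tilde\rho\tilde\rho\T)$, so $y^\gamma\det(\varepsilon\mathbf{I}_n+y\tilde\rho\tilde\rho\T)^{-1/2}$ is log-concave. Letting $\varepsilon\to0$ shows that $y^{\gamma-n/2}$ is log-concave, whence $\gamma\geq n/2$.
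\end{remark}

\subsection{Unimodality of the MLE}

Suppose that $(Z_t)_{t\in[0,T]}$ is observed and that $a$, $m$, $\theta$ and $\rho$ are known. The log-likelihood is quadratic in $(b,\kappa)$, and the maximum likelihood estimator (MLE) is
$$\hat b_T=\frac{aT-Y_T+Y_0}{\int_0^TY_s\dd s},\qquad
\hat\kappa_T=\frac{mT-X_T+X_0-\theta\int_0^TX_s\dd s}{\int_0^TY_s\dd s}.$$
The same $\hat b_T$ is the MLE of $b$ in the setting of \cite[Section 5.4]{BDF}, where $\theta$ is also unknown. Indeed, by \eqref{shear}, the log-likelihood is then the sum of a function of $b$ and a function of $(\tilde\kappa,\theta)$. The limit theorems of \cite{BDF} depend on the regime. The following statement holds at every horizon and in every regime.

\begin{proposition}
Let $T\in\R_{++}$ and $z\in\mathcal{D}$. Under $\PP_z$:
\begin{enumerate}[label=\arabic*)]
\item if $\delta\geq3$, then $\hat b_T$ has a density $g$ such that $g^{-1/2}$ is convex;
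\item if $\delta\geq n+3$, then $(\hat b_T,\hat\kappa_T)$ has a density $g$ such that $g^{-1/(n+2)}$ is convex.
\end{enumerate}
In both cases $g$ is unimodal, in the sense that all the sets $\{g\geq\lambda\}$ are convex.
\end{proposition}

\begin{proof}
Put $N=Z_T-Z_0+\int_0^TKZ_s\dd s$ and $D=\int_0^TY_s\dd s$. The error of $(\hat b_T,\hat\kappa_T)$ is $(cT-N)/D$. In Remark \ref{nondeg}, for $s\in(0,T]$, the statistic $N$ has $\Phi(s)=\mathbf{I}_d$, while $D$ has the nonconstant row $(\int_0^{T-s}e^{-bu}\dd u,0,\ldots,0)$. So $(N,D)$ is nondegenerate.

Let $r=1$ in case 1) and $r=n+1$ in case 2), and let $Q$ consist of the first $r$ coordinates of $cT-N$. Since $\delta\geq r+2$, Theorem \ref{sufficient} shows that $(Q,D)$ has a density $e^{-U}$ on $\R^r\times\R_{++}$ with $U$ convex. With the substitution $s=1/u$, the density of $Q/D$ at $x$ is
$$\int_0^\infty s^re^{-U(sx,s)}\dd s=\int_0^\infty R(x,u)^{-(r+2)}\dd u,\qquad R(x,u)=u\exp\Big(\frac{U(x/u,1/u)}{r+2}\Big).$$
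The function $R$ is the perspective of the convex function $e^{U/(r+2)}$, restricted to an affine subspace. It is therefore convex on $\R^r\times\R_{++}$. Setting $R=\infty$ for $u\leq0$, we conclude by Theorem \ref{appA}(iv) with $\gamma=r+2$.
\end{proof}

\appendix
\section*{Appendix}

The first statement gathers results of Pr\'ekopa \cite{Prekopa}, Borell \cite{Borell74,Borell75}, and Brascamp and Lieb \cite{BL}.

\begin{recalled}\label{appA}
\begin{enumerate}[label=(\roman*)]
\item Affine images, products and weak limits of log-concave probability measures are log-concave.
\item A probability measure on $\R^p$ that is not carried by an affine hyperplane is log-concave if and only if it has a log-concave density.
\item If $f(x,w)$ is log-concave in $(x,w)$, then $\int f(x,w)\dd w$ is log-concave in $x$.
\item If $R:\R^r\times\R\to(0,\infty]$ is convex and $\gamma>1$, then $\big(\int_\R R(x,u)^{-\gamma}\dd u\big)^{-1/(\gamma-1)}$ is convex in $x$.
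\end{enumerate}
\end{recalled}

For recession functions we refer to \cite[Section 8]{Rock}, and for Alexandrov's theorem to \cite[Section 6.4]{EG}.

\begin{recalled}\label{appB}
\begin{enumerate}[label=(\roman*)]
\item Let $U:\R^p\to(-\infty,\infty]$ be convex and lower semicontinuous, with $U(0)<\infty$. Its recession function
$$V(x)=\sup_{r>0}\frac{U(rx)-U(0)}r=\lim_{r\to\infty}\frac{U(rx)}r$$
is convex and positively homogeneous. It is positive outside the origin if and only if $U(x)\geq\alpha|x|-C$ for some $\alpha,C\in\R_{++}$. This is the case when $e^{-U}$ is a probability density.
\item (Alexandrov) A finite convex function on an open convex set has a second order Taylor expansion at almost every point.
\end{enumerate}
\end{recalled}

The last statement follows from \cite[Chapter IV, Theorems 2.3 and 2.4]{IW} and \cite[Theorem 11.1.4]{StV}. We apply it after extending $\sqrt y$ by $0$ to negative $y$.

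\begin{recalled}\label{appC}
A stochastic differential equation with continuous coefficients has a weak solution up to explosion, and there is no explosion under linear growth. Suppose that it has linear growth and that uniqueness in law holds. If a sequence of such equations has coefficients converging locally uniformly to its coefficients, and starting points converging to its starting point, then the solutions converge in law to its solution.
\end{recalled}

\end{document}
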